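# Accelerated Convex Optimization with General Prox-Functions: Trading Gradient Differences for Speed

Claude

*Autonomous unpublished manuscript*

**Abstract.** After $N$ gradients, Nesterov's method with a $\sigma$-strongly convex prox-function $\phi$ has error at most $4L\phi(y^\star)/(\sigma N^2)$. Valls, Wang, Jiang and Tassiulas showed that its analysis has spare terms made of gradient differences, which can absorb noise. We use these terms to lower the constant $4$. For inner-product norms, we give a method with constant $\pi^2/4$ that, like Nesterov's, never uses the norm. We prove that $\pi^2/4$ is optimal among deterministic methods with black-box access to $\phi$. For arbitrary norms, the best constant lies between $2.04$ and $3.92$. Hence, Nesterov's bound can be improved in every geometry, while the Euclidean constant $2$ is unattainable in some.

## 1. Introduction

First-order methods adapt to the geometry of a problem through a *prox-function* $\phi$, such as the entropy on the simplex. Suppose the objective $f$ is convex and $L$-smooth, and $\phi\ge0$ is $\sigma$-strongly convex in the same norm. After $N$ gradients, accelerated methods return a point $y$ with
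$$f(y)-f^\star\le (c+o(1))\,\frac{L\,\phi(y^\star)}{\sigma N^2}.$$
We call $c$ the *constant* of the method. Nesterov's method [Nes05] has $c=4$ for every norm and prox-function, and we know of no better constant in that generality. In the Euclidean setting, the optimized gradient method [DT14, KF16] has $c=2$, which is optimal [Dro17]. However, it relies on the inner product to move along gradients.

Valls et al. [VWJT22] revisit Nesterov's method with a general prox-function. They extract from its analysis the negative terms $-\|\nabla f(x_k)-\nabla f(x_{k-1})\|_*^2$, and conclude that noise of that size preserves acceleration. These terms exist in every norm, and with exact gradients they go unused. This suggests a question: *how much speed can the gradient differences buy, if the method sees the geometry only through its prox-function?*

This paper answers the question exactly for inner-product norms: the constant drops from $4$ to $\pi^2/4\approx2.47$, and no further. For arbitrary norms, we improve both the upper bound $4$ and the lower bound $2$. The second improvement holds even for randomized methods that know the geometry completely.

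Sec. 2 states the results, and Sec. 3 develops the tools. Sec. 4 applies them to arbitrary norms and to a known Euclidean norm. Related work and all proofs are in the supplementary material.

## 2. Main Results

Throughout, $C\subseteq\mathbf R^n$ is closed and convex, and $f:\mathbf R^n\to\mathbf R$ is convex and $L$-smooth w.r.t. a norm $\|\cdot\|$. The point $y^\star$ minimizes $f$ over $C$, and $f^\star=f(y^\star)$. The prox-function $\phi:C\to[0,\infty)$ is continuous and $\sigma$-strongly convex w.r.t. $\|\cdot\|$. A *mirror step* computes
$$\nabla\phi^*(s)=\arg\max_{u\in C}\{\langle s,u\rangle-\phi(u)\}.$$
The oracle returns $\widetilde\nabla f(x_k)=\nabla f(x_k)+\xi_k$. Theorem 1 allows the kind of noise introduced in [VWJT22]. The other theorems concern exact gradients.

**Theorem 1.** *Let $\|\cdot\|$ be induced by an inner product. Suppose that $\xi_1=0$, that each $\xi_k$ has mean zero given the earlier answers, and that for some $\nu\ge0$ and all $k\ge2$,*
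$$\mathbf E\|\xi_k\|_*^2\le\nu^2\,\frac{(k-1)^2}{k^2}\,\mathbf E\|\nabla f(x_k)-\nabla f(x_{k-1})\|_*^2.\tag{1}$$
*Then the points $x_k$ and $y$ of Algorithm 1 lie in $C$, and*
$$\mathbf E f(y)-f^\star\le\frac{\pi^2}{4}(1+3\nu)^2\,\frac{L\,\phi(y^\star)}{\sigma N^2}.$$

> **Algorithm 1**
>
> **Set:** $\beta=\dfrac{4\sigma}{\pi^2(1+3\nu)^2L}$, $\ w_r=\dfrac1{4r^2-1}$, $\ v_0=\nabla\phi^*(0)$.
>
> **For** $k=1,\dots,N$:
>
> 1. $x_k=v_0+\dfrac2{k^2}\sum_{j=1}^{k-1}(j+k\,w_{k-j})(v_j-v_0)$.
> 2. Query $\widetilde\nabla f(x_k)$.
> 3. $s_k=-\beta\sum_{i=1}^k\big(2i-1+(2k+1)\,w_{k+1-i}\big)\widetilde\nabla f(x_i)$. If $k=N$, omit the term with $w$.
> 4. $v_k=\nabla\phi^*(s_k)$.
>
> **Return** $y=\dfrac1{N^2}\Big(\sum_{j=1}^{N-1}2j\,v_j+Nv_N\Big)$.

The constant $\pi^2/4$ is optimal, even when mirror steps are free.

**Theorem 2.** *Consider a deterministic method that makes $N\ge8$ calls to $(f,\nabla f)$. It may make further calls that return $\phi(z)$, $\nabla\phi(z)$, $\nabla\phi^*(z)$ or $\|z\|$, up to $B$ calls in total. If $n\ge B+N+2$, there is an instance with $C=\mathbf R^n$, an inner-product norm, $L=\sigma=1$ and a differentiable $\phi$, on which the output satisfies*
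$$f(y)-f^\star\ge\Big(\frac{\pi^2}4-O(N^{-1/3})\Big)\frac{\phi(y^\star)}{N^2},\qquad\phi(y^\star)>0.$$
*The implied constant is absolute.*

For arbitrary norms, neither $2$ nor $4$ is the right constant.

**Theorem 3.** *(i) For every norm and prox-function, the method of Sec. 4.1 has constant $896/229<3.92$. Each iteration uses one gradient at a point of $C$ and one mirror step.*

*(ii) For every $N\ge8$, there are a norm, a polytope $C$ and a prox-function with $\sigma=1$, and a distribution over convex $1$-smooth functions, with the following property. Every randomized method that knows all four, queries $N$ points of $C$ and returns $y\in C$ has*
$$\mathbf E[f(y)-f^\star]\ge\Big(\frac{468}{229}-o(1)\Big)\frac{\phi(y^\star)}{N^2}.$$
*Here $468/229>2.04$, and $\phi(y^\star)>0$ is the same for all these functions. In both parts, the $o(1)$ term depends only on $N$.*

The table compares the constants with the best earlier ones that we know.

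| Norm | Access to the geometry | Earlier bounds | This paper |
|---|---|---|---|
| Inner-product | black box, as in Theorem 2 | $[2,4]$ | $\pi^2/4$ |
| Arbitrary | black box, as in Theorem 2 | $[2,4]$ | $[\pi^2/4,\ 3.92]$ |
| Arbitrary | complete, with queries in $C$ | $[2,4]$ | $[2.04,\ 3.92]$ |

**Convergence properties and algorithm complexity.** Algorithm 1 uses as many gradients and mirror steps as Nesterov's method. Both of its running sums have a correction with weights $w_1,w_2,\dots$, which add up to $1/2$. Each sum therefore anticipates about half of its next term. The price is memory, since the algorithm stores all past vectors. The method of Sec. 4.1 needs only a constant number of them.

**Variance condition.** The accumulated weights of Algorithm 1 are $A_k=\beta k^2$. Thus Eq. (1) is the condition of [VWJT22], with $\nu^2$ in place of $1/(4\lambda)$. Theorem 1 is meant for small noise, and its constant stays below $4$ for $\nu\le0.09$.

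**Technical novelty.** We attach a method to a matrix $R$, with Nesterov's method corresponding to a diagonal matrix. Two diagonals of $R$ determine the speed, and the other entries are free to reduce an operator norm. For inner-product norms, the best choice is the discrete Hilbert transform. For arbitrary norms, we use a three-point inequality for $\phi$ instead. The hard instance in Theorem 2 takes its norm from the square root of a tridiagonal matrix.

The exact constant for arbitrary norms remains open. We do not treat strongly convex objectives, and we report no experiments.

## 3. Technical Approach

### 3.1. Preliminaries

Replacing $f$ by $f/L$ and $\phi$ by $\phi/\sigma$, we assume from now on that $L=\sigma=1$. We use three standard inequalities:
$$f(z)\ge f(x)+\langle\nabla f(x),z-x\rangle+\tfrac12\|\nabla f(z)-\nabla f(x)\|_*^2,\tag{2}$$
$$\phi(tx+(1-t)z)\le t\phi(x)+(1-t)\phi(z)-\tfrac12t(1-t)\|x-z\|^2,\qquad t\in[0,1],\tag{3}$$
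$$\phi(u)\ge\phi(v)+\langle s,u-v\rangle+\tfrac12\|u-v\|^2,\qquad v=\nabla\phi^*(s),\ u\in C.\tag{4}$$
Eq. (2) is the reason for requiring smoothness on all of $\mathbf R^n$. It can fail for functions defined only on $C$ [Dro18].

### 3.2. Setup and approach overview

**Weights.** Let $R$ be an $N\times N$ matrix, and set $R_{0j}=0$. Define
$$T_{kj}=R_{k-1,j}-R_{kj},\qquad\alpha_k=-T_{kk},\qquad A_k=\sum_{i\le k}\alpha_i,$$
and suppose that every $\alpha_k$ is positive.

**Sequences.** Given points $v_0,\dots,v_N\in C$, write $d_j=v_j-v_{j-1}$, with $d_j=0$ for $j\notin\{1,\dots,N\}$. The search points and the output are defined by
$$A_kx_k=\sum_{i\le k}\alpha_iv_{i-1}+\sum_{j<k}(R_{jj}-R_{kj})d_j,\qquad A_Ny=\sum_{i\le N}\alpha_iv_{i-1}+\sum_{j\le N}R_{jj}d_j.\tag{5}$$
The dual sums are
$$s_k=-\sum_{i\le k}(\alpha_i+T_{i,k+1})\widetilde\nabla f(x_i)\quad(0\le k<N),\qquad s_N=-\sum_{i\le N}\alpha_i\widetilde\nabla f(x_i).\tag{6}$$
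The point $x_k$ uses only $v_0,\dots,v_{k-1}$, and $s_k$ uses only the first $k$ gradients. Put $x_{N+1}=y$ and $\delta_k=\nabla f(x_{k+1})-\nabla f(x_k)$.

**Lemma 1.** *If $v_N=\nabla\phi^*(s_N)$, then*
$$A_N(f(y)-f^\star)\le\phi(y^\star)+\sum_{k,j=1}^NR_{kj}\langle\delta_k,d_j\rangle-\frac12\sum_{k=1}^NA_k\|\delta_k\|_*^2-\Phi+\mathcal N,\tag{7}$$
*where*
$$\Phi=\phi(v_N)-\sum_{j=1}^N\langle s_{j-1},d_j\rangle,\qquad\mathcal N=\sum_{k=1}^N\alpha_k\langle\xi_k,y^\star-v_{k-1}\rangle+\sum_{k\le j\le N}T_{kj}\langle\xi_k,d_j\rangle.$$

**Strategy.** If $v_k=\nabla\phi^*(s_k)$ for all $k$, then summing Eq. (4) and using $\phi\ge0$ gives
$$\Phi\ge\tfrac12\sum_j\|d_j\|^2.\tag{8}$$
We want the two negative terms in Eq. (7) to cancel the bilinear term, with $A_N$ as large as possible.

### 3.3. Selecting the matrix $R$

Write $R_{kj}=\sqrt{A_k}\,U_{kj}$. For an inner-product norm, the cancellation occurs whenever $U$ has spectral norm at most one. The weights obey
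$$A_k-A_{k-1}=\sqrt{A_k}\,U_{kk}-\sqrt{A_{k-1}}\,U_{k-1,k}.$$
The choice $U=I$ gives $\alpha_k^2=A_k$. This is the algorithm of [VWJT22] with $\mu=0$, $\lambda=1$ and $y_k=\hat y_k$.

To go faster, we need a contraction for which $U_{kk}-U_{k-1,k}$ exceeds one. For a doubly infinite Toeplitz contraction, this difference is at most the mean of $|1-e^{it}|$ over the circle, which is $4/\pi$. A classical matrix [Tit26] attains that value.

**Lemma 2.** *The $N\times N$ matrix $H_{kj}=\dfrac1{\pi(k-j+1/2)}$ has spectral norm at most one.*

With $U=H$, the recursion becomes $\sqrt{A_k}-\sqrt{A_{k-1}}=2/\pi$. To leave room for noise, we take $\lambda\in(0,1]$ and
$$\beta=\frac{4\lambda}{\pi^2},\qquad R_{kj}=\frac{\beta k}{2(k-j)+1}.\tag{9}$$
Direct computation gives
$$T_{kj}=\frac{\beta(2j-1)}{4(k-j)^2-1},\qquad\alpha_k=\beta(2k-1),\qquad A_k=\beta k^2,\qquad R_{kj}=\sqrt{\lambda A_k}\,H_{kj}.\tag{10}$$

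### 3.4. Bounding the noise term $\mathcal N$

Let $G^2=\mathbf E\sum_kA_k\|\delta_k\|_*^2$ and $V^2=\mathbf E\sum_j\|d_j\|^2$.

**Lemma 3.** *Take $R$ as in Eq. (9) and $v_k=\nabla\phi^*(s_k)$. Under the noise assumptions of Theorem 1, $G$ and $V$ are finite, and $\mathbf E\,\mathcal N\le3\nu\sqrt\lambda\,GV$.*

### 3.5. A hard objective

Both lower bounds use the same objective. Let $m=N+1\ge9$, $\epsilon=2m^{-1/3}<1$ and $\rho\ge1$. Define
$$\gamma_k=\frac{2(1-\epsilon)}{\rho\,(k+m^{2/3})}\quad(1\le k\le m),\qquad\gamma_{m+1}=0,\qquad\Gamma=(1-\epsilon)\gamma_m.$$
Let $e_1,\dots,e_m$ be the standard basis of $\mathbf R^m$. Put $E_k=\operatorname{span}(e_1,\dots,e_k)$ and $p_k=\gamma_ke_k-\gamma_{k+1}e_{k+1}$.

**Lemma 4.** *Let $M$ be an $m\times m$ positive definite matrix, and let $K_{ij}=p_i^\top M^{-1}p_j$. Suppose that $K_{ij}\le0$ for $i\ne j$, and that for all $k\le m$,*
$$\sum_{i\ge k}K_{ii}+\gamma_k^2(M^{-1})_{kk}<\rho\sum_{i\ge k}\gamma_i\gamma_{i+1}+2\epsilon\gamma_k.\tag{11}$$
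*Then there are $\eta>0$ and a convex $f_0:\mathbf R^m\to\mathbf R$, $1$-smooth w.r.t. $(x^\top Mx)^{1/2}$, such that:*

*(a) The all-ones vector $\mathbf 1$ minimizes $f_0$.*

*(b) If $|x_j|\le\eta$ for all $j\ge k$, then $f_0(x)$ and $\nabla f_0(x)$ are determined by $x_1,\dots,x_k$, and $\nabla f_0(x)\in E_k$.*

*(c) If $|x_m|\le\eta$, then $f_0(x)-f_0(\mathbf 1)\ge\Gamma$.*

Each call thus reveals one coordinate, and the error after $N$ calls is about $2/(\rho N)$. The Euclidean choice $M=I$ needs $\rho=2$. We will choose $M$ to reduce $\rho$ while keeping the prox-function small at the minimizer.

## 4. Applications

### 4.1. Arbitrary norms

In a general norm, the spectral norm of $U$ no longer controls its action on sequences of vectors. We replace Eq. (8) with a bound that uses strong convexity inside a triangle.

**Lemma 5.** *Let $v=\nabla\phi^*(s)$ and $D(u)=\phi(u)-\phi(v)-\langle s,u-v\rangle$. If $v+d$ and $v+d+d'$ lie in $C$, then*
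$$12D(v+d)+D(v+d+d')\ge\tfrac1{32}Q(d,d'),$$
*where $Q(d,d')=\|13d+d'\|^2+3\|3d-d'\|^2+12\|d+d'\|^2$.*

The method of Theorem 3(i) is as follows. Let $\chi=\sqrt{224\cdot229}$ and $a_0=0$. Let $a_k>a_{k-1}$ solve
$$\chi(a_k^2-a_{k-1}^2)=36a_k+193a_{k-1}.\tag{12}$$
Use Eqs. (5) and (6) with the matrix whose only nonzero entries are
$$(R_{kk},\ R_{k,k+1},\ R_{k,k+2})=\frac{a_k}{\chi}\,(36,\ -193,\ -25).$$
Take $v_N=\nabla\phi^*(s_N)$. For $0\le k<N$, take $v_k=\nabla\phi^*(\hat s_k)$, where $\hat s_{-1}=0$ and $13\hat s_k+\hat s_{k-1}=14s_k$.

### 4.2. A known Euclidean norm

Lemma 1 also recovers the known Euclidean constant $2$ [KF16, PPR23, JDR23]. We record a version with all queries in $C$. It shows that the gap above $2$ in Theorem 3(ii) is caused by the norm.

**Proposition 1.** *Let $\|\cdot\|=\|\cdot\|_2$, and let the only nonzero entries of $R$ be $R_{kk}=-R_{k,k+1}=k/2$. Take $v_0=\nabla\phi^*(0)$, $v_N=\nabla\phi^*(s_N)$, and*
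$$v_k=\arg\max_{u\in C}\{\langle s_k,u\rangle-\phi(u)-\tfrac14\|u-v_{k-1}\|_2^2\},\qquad0<k<N.$$
*With exact gradients, the points $x_k$ and $y$ lie in $C$, and $f(y)-f^\star\le2\phi(y^\star)/N^2$.*

## References

- [AT06] A. Auslender and M. Teboulle. Interior gradient and proximal methods for convex and conic optimization. *SIAM J. Optim.*, 2006.
- [Dro17] Y. Drori. The exact information-based complexity of smooth convex minimization. *J. Complexity*, 2017.
- [Dro18] Y. Drori. On the properties of convex functions over open sets. arXiv, 2018.
- [DT14] Y. Drori and M. Teboulle. Performance of first-order methods for smooth convex minimization: a novel approach. *Math. Program.*, 2014.
- [DT20] Y. Drori and A. Taylor. Efficient first-order methods for convex minimization: a constructive approach. *Math. Program.*, 2020.
- [DT22] Y. Drori and A. Taylor. On the oracle complexity of smooth strongly convex minimization. *J. Complexity*, 2022.
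- [DTAB22] R.-A. Dragomir, A. Taylor, A. d'Aspremont and J. Bolte. Optimal complexity and certification of Bregman first-order methods. *Math. Program.*, 2022.
- [GJP26] B. Grimmer, S. Jo and C. Park. On minimax optimality and uniqueness of fixed-step first-order methods for smooth convex optimization. arXiv:2609.07671, 2026.
- [GN15] C. Guzmán and A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. *J. Complexity*, 2015.
- [HGPS10] S. Hoda, A. Gilpin, J. Peña and T. Sandholm. Smoothing techniques for computing Nash equilibria of sequential games. *Math. Oper. Res.*, 2010.
- [JDR23] U. Jang, S. Das Gupta and E. Ryu. Computer-assisted design of accelerated composite optimization methods: OptISTA. arXiv, 2023.
- [JRGS20] P. Joulani, A. Raj, A. György and C. Szepesvári. A simpler approach to accelerated optimization: iterative averaging meets optimism. *ICML*, 2020.
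- [KF16] D. Kim and J. Fessler. Optimized first-order methods for smooth convex minimization. *Math. Program.*, 2016.
- [KPO+23] J. Kim, C. Park, A. Ozdaglar, J. Diakonikolas and E. Ryu. Mirror duality in convex optimization. arXiv, 2023.
- [Nes05] Y. Nesterov. Smooth minimization of non-smooth functions. *Math. Program.*, 2005.
- [NY83] A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
- [Pis75] G. Pisier. Martingales with values in uniformly convex spaces. *Israel J. Math.*, 1975.
- [PPR23] C. Park, J. Park and E. Ryu. Factor-$\sqrt2$ acceleration of accelerated gradient methods. *Appl. Math. Optim.*, 2023.
- [Tit26] E. C. Titchmarsh. Reciprocal formulae involving series and integrals. *Math. Z.*, 1926.
- [VWJT22] V. Valls, S. Wang, Y. Jiang and L. Tassiulas. Accelerated convex optimization with stochastic gradients: generalizing the strong-growth condition. arXiv, 2022.
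- [WA18] J.-K. Wang and J. Abernethy. Acceleration through optimistic no-regret dynamics. *NeurIPS*, 2018.

---

# Supplementary Material

## A. Background and related work

**Background.** The constant $4$ for general prox-functions goes back to [Nes05, AT06]. Lower bounds in non-Euclidean norms [GN15] determine the order of convergence, up to constant or logarithmic factors. Exact Euclidean constants are known from [DT14, KF16, Dro17], and [GJP26] characterizes the optimal fixed-step methods. The constant $2$ extends to composite problems [JDR23], and to mirror steps coupled with gradient steps in a known quadratic norm [PPR23]. Both extensions use the inner product.

**Related work.** The closest work is [VWJT22], from which we take the setting, the gradient-difference terms and the variance condition. Methods with fixed linear couplings of $\nabla f$ and $\nabla\phi^*$, as in Eqs. (5) and (6), are studied in [KPO+23]. The interpretation of acceleration as prediction appears in [WA18, JRGS20]. Reading a method's coefficients from the free multipliers in a proof is an idea of [DT20]. Lemma 5 is a short instance of the martingale view of uniform convexity [Pis75].

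For the lower bounds, Lemma 4 adapts the Euclidean constructions of [Dro17, DT22] to non-orthogonal gradients. Treating the prox-function as a black box follows [DTAB22], and the resisting oracle is from [NY83]. The polytope in Theorem 3(ii) is of the kind used for sequential games [HGPS10].

## B. Proofs of the Upper Bounds

### B.1. Proof of Lemma 1

Write $g_k=\nabla f(x_k)$ and $\tilde g_k=g_k+\xi_k$. Set $\alpha_{N+1}=0$, $A_{N+1}=A_N$ and $T_{N+1,j}=R_{Nj}$. For $k\le N+1$, convexity and Eq. (2) give
$$\alpha_k(f(x_k)-f^\star)\le\alpha_k\langle g_k,x_k-y^\star\rangle,$$
$$A_{k-1}(f(x_k)-f(x_{k-1}))\le A_{k-1}\langle g_k,x_k-x_{k-1}\rangle-\tfrac12A_{k-1}\|\delta_{k-1}\|_*^2.$$
The second inequality is void for $k=1$. By Eq. (5),
$$A_kx_k-A_{k-1}x_{k-1}=\alpha_kv_{k-1}+\sum_{j<k}T_{kj}d_j.$$
Summing over $k$ yields
$$A_N(f(y)-f^\star)\le\sum_{k\le N}\alpha_k\langle g_k,v_{k-1}-y^\star\rangle+\sum_{j<k\le N+1}T_{kj}\langle g_k,d_j\rangle-\frac12\sum_{k\le N}A_k\|\delta_k\|_*^2.\tag{13}$$

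Since $T_{jj}=-\alpha_j$, Eq. (6) can be written as $s_{j-1}=-\sum_{k\le j}(\alpha_k+T_{kj})\tilde g_k$. Using $v_{k-1}=v_N-\sum_{j\ge k}d_j$ and then Eq. (4),
$$\begin{aligned}
\sum_{k\le N}\alpha_k\langle\tilde g_k,v_{k-1}-y^\star\rangle
&=\langle s_N,y^\star-v_N\rangle-\sum_{k\le j}\alpha_k\langle\tilde g_k,d_j\rangle\\
&=\langle s_N,y^\star-v_N\rangle+\sum_j\langle s_{j-1},d_j\rangle+\sum_{k\le j}T_{kj}\langle\tilde g_k,d_j\rangle\\
&\le\phi(y^\star)-\Phi+\sum_{k\le j}T_{kj}\langle\tilde g_k,d_j\rangle.
\end{aligned}$$
Substitute this into Eq. (13). The terms with $\xi_k$ add up to $\mathcal N$. The remaining bilinear terms are those of Eq. (7), because $\sum_{k=1}^{N+1}T_{kj}g_k=\sum_{k=1}^NR_{kj}\delta_k$. ∎

### B.2. Proof of Lemma 2

For every integer $r$,
$$\frac1{2\pi}\int_0^{2\pi}(-ie^{it/2})\,e^{irt}\,dt=\frac1{\pi(r+1/2)}.$$
Hence, for $a,b\in\mathbf R^N$, the number $a^\top Hb$ is the mean over $[0,2\pi]$ of $-ie^{it/2}\big(\sum_ka_ke^{ikt}\big)\big(\sum_jb_je^{-ijt}\big)$. By Cauchy–Schwarz and Parseval, it is at most $\|a\|_2\|b\|_2$. ∎

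### B.3. Proof of Lemma 3

The maps $\nabla f$ and $\nabla\phi^*$ are Lipschitz, so all second moments are finite by induction and Eq. (1). The first sum in $\mathcal N$ has mean zero, since $v_{k-1}$ depends only on earlier answers.

For $r=j-k\ge0$, Eq. (10) gives
$$\frac{T_{kj}}{\sqrt{A_k}}=\sqrt\beta\,\Big(\frac2{4r^2-1}+\frac1{k(2r+1)}\Big).$$
The first summand defines a triangular Toeplitz matrix with spectral norm at most $\sum_{r\ge0}2/|4r^2-1|=3$. The second has Frobenius norm at most $(\frac{\pi^2}6\cdot\frac{\pi^2}8)^{1/2}<\frac32$. The whole matrix therefore has spectral norm at most $\frac92\sqrt\beta\le3\sqrt\lambda$.

By Eq. (1), $\mathbf E\sum_kA_k\|\xi_k\|_*^2\le\nu^2G^2$. Cauchy–Schwarz gives the claim. ∎

### B.4. Proof of Theorem 1

Take Eq. (9) with $\lambda=(1+3\nu)^{-2}$. By Eq. (10), Eq. (6) is Step 3 of Algorithm 1. In Eq. (5), the coefficient of $v_j$ in $A_kx_k$, for $1\le j<k$, is
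$$\alpha_{j+1}+R_{jj}-R_{j+1,j+1}+R_{k,j+1}-R_{kj}=2\beta(j+kw_{k-j}).$$
The coefficient of $v_0$ is $R_{k1}>0$, and the coefficients sum to $A_k$. Thus $x_k$ is the point in Step 1, and it lies in $C$. Likewise, the coefficient of $v_j$ in $A_Ny$ is $2\beta j$ for $0\le j<N$ and $\beta N$ for $j=N$.

By Lemma 2, applied coordinatewise in an orthonormal basis, $\sum_k\|\sum_jH_{kj}d_j\|^2\le\sum_j\|d_j\|^2$. So the bilinear term in Eq. (7) has expectation at most $\sqrt\lambda\,GV$. With Eq. (8) and Lemma 3,
$$\beta N^2(\mathbf Ef(y)-f^\star)\le\phi(y^\star)+\sqrt\lambda(1+3\nu)GV-\tfrac12G^2-\tfrac12V^2\le\phi(y^\star).\qquad∎$$

### B.5. Proof of Lemma 5

Let $q=v+\frac14(d+d')$ and $u=\frac34(v+d)+\frac14q$. The function $D$ satisfies Eq. (3), and $D(v)=0$. Therefore,
$$D(q)\le\tfrac14D(v+d+d')-\tfrac3{32}\|d+d'\|^2,$$
$$D(u)\le\tfrac34D(v+d)+\tfrac14D(q)-\tfrac3{512}\|3d-d'\|^2.$$
By Eq. (4), $D(u)\ge\frac12\|u-v\|^2=\frac1{512}\|13d+d'\|^2$. Combine the three inequalities and multiply by $16$. ∎

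### B.6. Proof of Theorem 3(i)

By Eq. (12), $A_k=a_k^2$. Since $R$ is upper triangular, the only negative contribution to the coefficient of $v_{j-1}$ in Eq. (5) is $-R_{jj}$. It is offset by $\alpha_j\ge R_{jj}$, so $x_k$ and $y$ lie in $C$.

Write $\phi_j=\phi(v_j)$ and $v_{N+1}=v_N$. For $1\le j\le N$, Lemma 5 at $v_{j-1}$ reads
$$13(\phi_j-\phi_{j-1})+(\phi_{j+1}-\phi_j)-\langle\hat s_{j-1},13d_j+d_{j+1}\rangle\ge\tfrac1{32}Q(d_j,d_{j+1}).$$
Sum over $j$. The function values add up to at most $14\phi_N$, and the inner products add up to $14\sum_j\langle s_{j-1},d_j\rangle$. Hence,
$$\sum_{j=1}^NQ(d_j,d_{j+1})\le448\,\Phi.$$

Next, $\sum_jR_{kj}d_j=a_kz_k/\chi$, where
$$z_k=12(3d_k-d_{k+1})-13(13d_{k+1}+d_{k+2})-12(d_{k+1}+d_{k+2}).$$
Since $12^2/3+13^2+12^2/12=229$, the triangle inequality and Cauchy–Schwarz give
$$\|z_k\|^2\le229\big(3\|3d_k-d_{k+1}\|^2+\|13d_{k+1}+d_{k+2}\|^2+12\|d_{k+1}+d_{k+2}\|^2\big).$$
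Thus $\sum_k\|z_k\|^2\le229\cdot448\,\Phi=2\chi^2\Phi$, and
$$\sum_{k,j}R_{kj}\langle\delta_k,d_j\rangle\le\sum_k\Big(\frac{A_k}2\|\delta_k\|_*^2+\frac{\|z_k\|^2}{2\chi^2}\Big)\le\frac12\sum_kA_k\|\delta_k\|_*^2+\Phi.$$
Lemma 1 now gives $f(y)-f^\star\le\phi(y^\star)/a_N^2$.

Finally, Eq. (12) shows that
$$a_k-a_{k-1}=\frac{36a_k+193a_{k-1}}{\chi(a_k+a_{k-1})}\in\Big[\frac{36}\chi,\frac{193}\chi\Big].$$
So $a_k\to\infty$ and $a_k/a_{k-1}\to1$, and the increments tend to $229/(2\chi)$. Therefore $a_N^2/N^2\to229/896$. ∎

### B.7. Proof of Proposition 1

Here $\alpha_k=k-\frac12$ and $A_k=k^2/2$. Feasibility follows as in Sec. B.6. For $k<N$, optimality gives $v_k=\nabla\phi^*(s_k-d_k/2)$. Summing Eq. (4),
$$\Phi\ge\frac12\sum_{j=1}^N\big(\|d_j\|^2-\langle d_{j-1},d_j\rangle\big)=\frac14\sum_{k=0}^N\|d_k-d_{k+1}\|^2.$$
Also, $\frac k2\langle\delta_k,d_k-d_{k+1}\rangle\le\frac{A_k}2\|\delta_k\|^2+\frac14\|d_k-d_{k+1}\|^2$. The claim follows from Lemma 1. ∎

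## C. Proofs of the Lower Bounds

We use the following consequences of the definitions in Sec. 3.5:
$$\sum_{i\ge k}p_i=\gamma_ke_k,\qquad\rho\gamma_k\le\frac{\epsilon^2}2,\qquad\sum_i\gamma_i^2\le\epsilon^2,\qquad\frac\rho2\sum_{i\ge k}\gamma_i\gamma_{i+1}=(1-\epsilon)(\gamma_k-\gamma_m).\tag{14}$$
Also, $1-\epsilon^2/4\le\gamma_{k+1}/\gamma_k<1$ for $k<m$.

Let $\Delta=\{u\in\mathbf R^m:1\ge u_1\ge\dots\ge u_m\ge0\}$. For a symmetric matrix $W$ with nonpositive off-diagonal entries, define
$$\psi_W(u)=\frac12\sum_jW_{jj}u_j^2+\sum_{i<j}|W_{ij}|(1-u_i)u_j.$$
This is $\frac12u^\top Wu$ plus a linear function, and $\psi_W(\mathbf 1)=\frac12\operatorname{tr}W$. If $W$ is positive definite, every term is nonnegative on $\Delta$. This gives the **truncation property**: setting $u_j=0$ for all $j\ge k$ keeps $u$ in $\Delta$ and does not increase $\psi_W$.

### C.1. Proof of Lemma 4

For a small $\theta>0$, define
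$$g(u)=-\gamma_1e_1+\sum_ju_jp_j,\qquad\psi(u)=\psi_K(u)+\Gamma u_m+\theta\sum_ju_j,$$
$$f_0(x)=\max_{u\in\Delta}\{\langle g(u),x\rangle-\psi(u)\}.$$
The map $g$ is an affine bijection, and $\psi(u)$ equals $\frac12g(u)^\top M^{-1}g(u)$ plus an affine function. So $f_0$ is the conjugate of a function that is $1$-strongly convex in the dual norm. It is therefore convex and $1$-smooth, and its gradient is $g(u)$ at the unique maximizer $u$.

*(a)* Take $x=\mathbf 1$. The directions from $u=\mathbf 1$ to the other vertices of $\Delta$ are $-\sum_{i\ge k}e_i$ for $k\le m$. Since $\partial_i\psi_K(\mathbf 1)=\sum_{j\ge i}K_{ij}$, the derivative of the concave maximand in such a direction is at most
$$-\gamma_k+\sum_{k\le i\le j}K_{ij}+\Gamma+m\theta.$$
By Eqs. (11) and (14),
$$\sum_{k\le i\le j}K_{ij}=\frac12\sum_{i\ge k}K_{ii}+\frac12\gamma_k^2(M^{-1})_{kk}<(1-\epsilon)(\gamma_k-\gamma_m)+\epsilon\gamma_k=\gamma_k-\Gamma.$$
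Fix $\theta$ small enough that all these derivatives are negative. Then $u=\mathbf 1$ is the maximizer, and $\nabla f_0(\mathbf 1)=g(\mathbf 1)=0$.

*(b)* Let $\eta=\theta/(2\gamma_1)$. The hypothesis gives $|\langle p_j,x\rangle|\le\theta$ for $j\ge k$. By the truncation property, the maximizer has $u_j=0$ for $j\ge k$. For every such $u$ we have $g(u)\in E_k$, so the maximization involves only $x_1,\dots,x_k$.

*(c)* Take $u=\mathbf 1-e_m$, for which $g(u)=-\gamma_me_m$. Since $f_0(\mathbf 1)=-\psi(\mathbf 1)$,
$$f_0(x)-f_0(\mathbf 1)\ge-\gamma_m\eta+\tfrac12K_{mm}+\Gamma+\theta\ge\Gamma.\qquad∎$$

### C.2. Proof of Theorem 2

**The norm.** Take $\rho=4/\pi+\epsilon$. Let $P$ be the invertible bidiagonal matrix with rows $p_k^\top/\gamma_k$, whose spectral norm is at most $2$. Define
$$M=(P^\top P)^{1/2},\qquad M'=(PP^\top)^{1/2}.$$
The singular value decomposition gives $PM^{-1}P^\top=M'$, so $K_{ij}=\gamma_i\gamma_jM'_{ij}$.

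Let $W$ be either $M$ or $M'$. Then $W^2$ is tridiagonal. Its diagonal entries are at most $2$, and the entries next to the diagonal are $-\gamma_{k+1}/\gamma_k$. Hence $S=I-W^2/4$ has nonnegative entries and spectrum in $[0,1)$. In the binomial series for $W=2(I-S)^{1/2}$, every nonconstant term has a negative coefficient. Thus $M$, $M'$ and $K$ have nonpositive off-diagonal entries.

**Its diagonal.** Let $\mathcal I$ be an interval of $\ell$ indices, and let a subscript $\mathcal I$ denote the principal submatrix. Let $J$ be the $\ell\times\ell$ tridiagonal matrix with entries $-1,2,-1$. Then
$$(W_{\mathcal I})^2\preceq(W^2)_{\mathcal I}\preceq J+\tfrac12\epsilon^2I,$$
where the second step holds by diagonal dominance. The square root is operator monotone, so $W_{\mathcal I}\preceq J^{1/2}+\epsilon I$. The eigenvalues of $J^{1/2}$ are $2\sin\frac{\pi r}{2(\ell+1)}$ for $r=1,\dots,\ell$. Comparing their sum with an integral,
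$$\sum_{i\in\mathcal I}W_{ii}\le\frac4\pi(\ell+1)+\epsilon\ell\le\rho(\ell+1).\tag{15}$$

**Condition (11).** The sequence $\gamma_i$ decreases. Summation by parts with Eq. (15), followed by Eq. (14), gives
$$\sum_{i\ge k}K_{ii}\le\rho\Big(\gamma_k^2+\sum_{i\ge k}\gamma_i^2\Big)\le2\rho\gamma_k^2+\rho\sum_{i\ge k}\gamma_i\gamma_{i+1}<\epsilon\gamma_k+\rho\sum_{i\ge k}\gamma_i\gamma_{i+1}.$$
For $z=\sum_{i\ge k}\gamma_ie_i$ we have $P^\top z=\gamma_ke_k$. Hence,
$$\gamma_k^2(M^{-1})_{kk}=z^\top M'z\le\|z\|_2\|M'z\|_2=\|z\|_2\|P^\top z\|_2\le\epsilon\gamma_k.$$
So Lemma 4 applies and provides $f_0$.

**The prox-function.** Define
$$\phi_0(x)=\min_{u\in\Delta}\Big\{\psi_M(u)+\frac1\epsilon\|x-u\|_2^2\Big\}.$$
This function is nonnegative and differentiable, with $\phi_0(0)=0$. By Eq. (15), $0<\phi_0(\mathbf 1)\le\frac12\operatorname{tr}M\le\rho(m+1)/2$. Its conjugate is
$$\phi_0^*(s)=\max_{u\in\Delta}\{\langle s,u\rangle-\psi_M(u)\}+\frac\epsilon4\|s\|_2^2.$$
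Since $M\preceq2I$, the conjugate is $(1+\epsilon)$-smooth in the dual norm. So $(1+\epsilon)\phi_0$ is $1$-strongly convex w.r.t. $(x^\top Mx)^{1/2}$.

If $x$ or $s$ lies in $E_k$, the truncation property shows that the corresponding optimal $u$ lies in $E_k$. Therefore both $\nabla\phi_0$ and $\nabla\phi_0^*$ map each $E_k$ into itself.

**The resisting oracle.** Let $O$ be an $n\times m$ matrix with orthonormal columns $o_1,\dots,o_m$, and write $x^\perp=x-OO^\top x$. Set
$$\|x\|^2=x^\top OMO^\top x+\|x^\perp\|_2^2,\qquad f(x)=f_0(O^\top x),$$
$$\phi(x)=(1+\epsilon)\phi_0(O^\top x)+\tfrac12\|x^\perp\|_2^2.$$
This instance has $L=\sigma=1$ and minimizer $y^\star=O\mathbf 1$.

When the method makes its $k$th call to $f$, choose $o_k$ orthogonal to the earlier columns and to every vector submitted so far, including the current one. Treat the output as call number $m$. The bound on $n$ makes these choices possible.

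Every vector $z$ submitted up to and including the $k$th call to $f$ has $O^\top z\in E_{k-1}$. So the answers about $\phi$ and the norm before that call depend only on $o_1,\dots,o_{k-1}$. By Lemma 4(b), the answer to the call itself depends only on $o_1,\dots,o_k$. All answers are therefore well defined and consistent with the final instance.

The output is orthogonal to $o_m$. By Lemma 4(c),
$$\frac{f(y)-f^\star}{\phi(y^\star)}\ge\frac{4(1-\epsilon)^2}{(1+\epsilon)\,\rho^2\,(m+m^{2/3})(m+1)}=\frac{\pi^2/4-O(N^{-1/3})}{N^2}.\qquad∎$$

### C.3. Proof of Theorem 3(ii)

**The objective.** Let $\tau=1/12$ and $\rho=2(1-\tau)$, and define $M$ by $(M^{-1})_{ij}=\tau^{|i-j|}$. For $i<j$,
$$K_{ij}=\tau^{j-i-1}(\tau\gamma_i-\gamma_{i+1})(\gamma_j-\tau\gamma_{j+1})\le0.$$
Also, $K_{ii}=(\gamma_i-\gamma_{i+1})^2+\rho\gamma_i\gamma_{i+1}$. The left side of Eq. (11) is thus at most $\rho\sum_{i\ge k}\gamma_i\gamma_{i+1}+2\gamma_k^2$. Since $\gamma_k<\epsilon$, Lemma 4 provides $f_0$ and $\eta$.

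The matrix $(1-\tau^2)M$ is tridiagonal, with $-\tau$ next to the diagonal. Its diagonal entries are $1+\tau^2$, except for the first and last, which are $1$. Hence,
$$(1-\tau^2)\,h^\top Mh\le(1+\tau^2)\sum_kh_k^2-2\tau\sum_{k<m}h_kh_{k+1}.\tag{16}$$

**The geometry.** Take a complete rooted tree of depth $m$ and arity $\Lambda\ge m^2/\eta$. There is one variable $x_b$ for each non-root node $b$, and the root has the fixed value $1$. Write $a(b)$ for the parent of $b$, and let
$$C=\Big\{x\ge0:\ \sum_{b:\,a(b)=a}x_b\le x_a\ \text{ for every internal node }a\Big\}.$$
For a path $\omega=(\omega_1,\dots,\omega_m)$ from a child of the root to a leaf, let $x_\omega\in\mathbf R^m$ collect its coordinates. The norm is $\|h\|^2=\max_\omega h_\omega^\top Mh_\omega$.

Let $\zeta(t)=\min\{1,\sqrt{6t}\}$ and $Z(t)=\int_0^t\zeta$. Define $\Theta$ by $\Theta(0)=\Theta'(0)=0$ and
$$\Theta''(t)=1+\tau^2+\frac1{48}+\frac{(1-\zeta(t))^2}3+\frac t{24}.$$
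The prox-function is
$$\phi(x)=\frac1{1-\tau^2}\sum_b\big[\Theta(x_b)+\tau(1-x_{a(b)})Z(x_b)\big],$$
which is nonnegative on $C$.

**Strong convexity.** By continuity, it suffices to consider segments in the interior of $C$. Along them, $\phi$ is $C^1$ and piecewise $C^2$. Fix a direction $h$, with value $0$ at the root, and a path $\omega$. Write $\zeta_b=\zeta(x_b)$. Since $Z$ is convex, the second derivative of $(1-\tau^2)\phi$ in direction $h$ is at least
$$\sum_b\big[\Theta''(x_b)h_b^2-2\tau\zeta_bh_{a(b)}h_b\big].$$
Subtract the right side of Eq. (16), evaluated at $h_\omega$. The remaining cross terms satisfy
$$2\tau(1-\zeta_b)h_{a(b)}h_b\ge-\tfrac1{48}h_{a(b)}^2-\tfrac13(1-\zeta_b)^2h_b^2\qquad(b\in\omega),$$
$$-2\tau\zeta_bh_{a(b)}h_b\ge-h_b^2-\tfrac1{24}x_b\,h_{a(b)}^2\qquad(b\notin\omega),$$
where the second line uses $\zeta_b^2\le6x_b$.

The variables of the children of a node $b$ sum to at most $x_b$. So the total coefficient subtracted from $h_b^2$ is at most $\Theta''(x_b)$ if $b\in\omega$, and at most $1+x_b/24\le\Theta''(x_b)$ otherwise. The second derivative of $\phi$ is therefore at least $h_\omega^\top Mh_\omega$ for every $\omega$. Thus $\phi$ is $1$-strongly convex.

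**The distribution.** Choose $\omega$ uniformly at random, and let $f(x)=f_0(x_\omega)$. This function is convex and $1$-smooth. It is minimized by the indicator vector $y^\star\in C$ of $\omega$, for which $\phi(y^\star)=m\Theta(1)/(1-\tau^2)$. Since $\int_0^1(1-\zeta)^2=1/36$,
$$2\Theta(1)=2\int_0^1(1-t)\Theta''(t)\,dt\le1+\frac1{144}+\frac1{48}+\frac1{54}+\frac1{72}=\frac{229}{216}.$$

Consider a modified oracle that answers the $k$th query $x$ truthfully if $x_{\omega_k}\le\eta$, and returns zero otherwise. In the first case $0\le x_{\omega_j}\le\eta$ for all $j\ge k$, because $x\in C$. By Lemma 4(b), the modified answer depends only on $x$ and $\omega_1,\dots,\omega_k$.

Run the method with this oracle, and count its output as query $m$. The $k$th query depends only on the method's randomness and on $\omega_1,\dots,\omega_{k-1}$. Its coordinate at $\omega_k$ therefore has expectation at most $1/\Lambda$. By Markov's inequality and a union bound, all $m$ of these coordinates are at most $\eta$ with probability at least $1-1/m$.

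On that event the run coincides with the run under the true oracle, and Lemma 4(c) gives an error of at least $\Gamma$. Consequently,
$$\frac{\mathbf E[f(y)-f^\star]}{\phi(y^\star)}\ge\Big(1-\frac1m\Big)\frac{(1-\epsilon)^2(1+\tau)}{m\,(m+m^{2/3})\,\Theta(1)}\ge\frac{468/229-o(1)}{N^2}.\qquad∎$$
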